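# Half a Photon per Pixel Makes the Exact Poisson-Gaussian Likelihood Convex for Every Linear Read-Out above a Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact Poisson-Gaussian neg-log-likelihood is convex when pixels are read independently. Under crosstalk or correlated electronic noise, it involves a sum over a lattice whose dimension is the number of pixels, and convexity can fail. We prove that the penalty $-\frac12\sum_i\log u_i$ on the pixel intensities $u_i$ restores convexity for every crosstalk matrix and every noise covariance, under two conditions. The read-out noise must have a white component of $\sigma\ge3$ electrons, and the total flux plus the normalized data energy must be at most $e^{3\sigma^2}$. Any additional log-concave noise is allowed. The weight $\frac12$ cannot be lowered, and a bound exponential in $\sigma^2$ is necessary. The same weight is a computational threshold. For Gaussian read-outs with $\sigma\geq3$, a positive background and size parameters at most $e^{3\sigma^2}$, restoration under convex constraints takes randomized polynomial time at weight $\frac12$ and is NP-hard at every smaller nonnegative weight. We also characterize the read-outs whose exact likelihood is convex without a penalty.

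## 1 Introduction

Variational image restoration minimizes the sum of a data fidelity term and a regularization term. When both are convex, the restored image does not depend on a good initial guess, and reliable algorithms are available. It is therefore important to know which physical noise models lead to a convex neg-log-likelihood.

The Poisson-Gaussian model combines photon counting with electronic read-out noise [19]. Its likelihood contains an infinite series and is often replaced by an approximation [14, 15]. Benvenuto *et al.* [4] showed that the exact neg-log-likelihood is convex. Chouzenoux, Jezierska, Pesquet and Talbot [10] extended this result to generalized Gaussian noise and, in the Gaussian case, derived a convergent restoration algorithm. These results assume that each pixel is read independently, so that everything reduces to functions of one variable.

Many detectors violate this assumption. Flat panels blur the signal after the photons have been absorbed [20]. Infrared arrays are read repeatedly without reset and suffer from $1/f$ noise [6]. Pixels that share an amplifier share part of their noise. The exact likelihood is then a series over all joint photon counts, and the methods of [6, 20] replace the Poisson noise by Gaussian noise.

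In this paper, we study the exact likelihood of a general linear read-out. We show that it can be nonconvex, and NP-hard to optimize, however large the electronic noise is. Yet its lack of convexity obeys a universal bound, which does not depend on the crosstalk or on the correlations.

Our main contributions are as follows:

- a proof that half a photon per pixel makes the exact neg-log-likelihood convex, for a noise floor $\sigma\ge3$ and a signal size at most $e^{3\sigma^2}$ (Theorem 1);
- examples showing that $\frac12$ is optimal and that the exponential range is optimal up to the constant in the exponent (Theorem 2);
- a necessary and sufficient condition for convexity without penalty, valid at any noise level (Theorem 3);
- for Gaussian read-outs with $\sigma\ge3$, positive background and size parameters at most $e^{3\sigma^2}$, a randomized polynomial-time algorithm at weight $\frac12$ and NP-hardness below it, together with a similar dichotomy for the condition of Theorem 3 (Theorems 4 and 5).

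The closest mathematical work concerns log-concave generating functions [5, 12]. Chen and Wang [9] recently studied lattice distributions that satisfy a local matrix condition. They related it to log-concavity of the generating function and derived a Wu-type entropy inequality. For pair potentials, the same type of condition appears in [13]. Theorem 3 and inequality (17) below belong to this line of work, and we include short proofs for completeness. Theorem 1, our main result, needs no such local condition. Its proof decouples the pixels by splitting off white noise, as Bauerschmidt and Bodineau [3] do for spin systems, and then uses a new sharp inequality for one pixel.

The paper is organized as follows. Section 2 presents the model and the convexity results. Section 3 describes the optimization method, and Section 4 gives the matching hardness results. Section 5 concludes.

## 2 Degradation model

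### 2.1 The exact likelihood

An image $x\in\mathbb R^N$ produces intensities $u=Hx\in[0,+\infty)^Q$, where $H$ is a nonnegative matrix. We observe a realization $y\in\mathbb R^P$ of
$$Y=AZ+W,\qquad Z_i\sim\mathcal P(u_i),\tag{1}$$
where $Z_1,\dots,Z_Q,W$ are independent. The matrix $A\in\mathbb R^{P\times Q}$ is arbitrary, and $W$ has a positive bounded density $g$. We call $(A,g)$ the *read-out*. It is *Gaussian* if $W\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and we then set $K=A^\top\Sigma^{-1}A$. The Poisson-Gaussian model of [4, 10] is the case $A=I$, $\Sigma=\sigma^2I$.

We use multi-index notation and write $|u|=\sum_iu_i$. The likelihood is
$$p(y|u)=e^{-|u|}F_y(u),\qquad F_y(u)=\sum_{n\in\mathbb N^Q}g(y-An)\frac{u^n}{n!}.\tag{2}$$
For $a\ge0$, we consider the data fidelity term
$$\Phi_a(u)=-\log p(y|u)-a\sum_{i=1}^Q\log u_i.\tag{3}$$
Thus $\Phi_0$ is the exact neg-log-likelihood. For pure Poisson data, passing to $\Phi_a$ adds $a$ photons to each count, and $a=\frac12$ is Firth's bias correction for the log-intensities [11].

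Let $\mathsf P_y$, $\mathsf E_y$ and $\operatorname{Cov}_y$ refer to the conditional law given $Y=y$. For $u>0$ and $U=\operatorname{Diag}(u)$, differentiation of (2) gives
$$\nabla\Phi_a(u)=\mathbf 1-U^{-1}(\mathsf E_yZ+a\mathbf 1),\qquad U\nabla^2\Phi_a(u)U=\operatorname{Diag}(\mathsf E_yZ)+aI-\operatorname{Cov}_y(Z).\tag{4}$$
We measure the size of the signal by
$$L(u)=|u|+\log\big(\|g\|_\infty/g(y)\big),$$
which equals $|u|+\frac12y^\top\Sigma^{-1}y$ for a Gaussian read-out. Since $\mathsf E_ye^{|Z|}=F_y(eu)/F_y(u)\le e^{eL(u)}$, we have
$$\mathsf P_y(|Z|\ge r)\le e^{eL(u)-r}.\tag{5}$$

**Definition 1.** The read-out has *noise floor* $\sigma$ if one of the following holds:

- $W=AW_1+W_2$, where $W_1\sim\mathcal N(0,\sigma^2I)$ and $W_2$ is independent of $W_1$ with a log-concave density;
- it is Gaussian and $\Sigma\succeq\sigma^2AA^\top$, or equivalently $K\preceq\sigma^{-2}I$.

### 2.2 Convexity up to half a photon

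**Theorem 1.** *Assume that the read-out has noise floor $\sigma\ge3$. For every $y$ and every $u>0$ such that $L(u)\le e^{3\sigma^2}$,*
$$\operatorname{Cov}_y(Z)\preceq\operatorname{Diag}(\mathsf E_yZ)+\tfrac12I.\tag{6}$$
*Consequently, $\Phi_{1/2}$ is convex on $\{u>0:L(u)\le e^{3\sigma^2}\}$.*

Already for $\sigma=3$, the bound on $L$ exceeds $5\cdot10^{11}$. For a Gaussian read-out with $A=I$, this covers a megapixel image whose intensities and data are at most $1000$ in magnitude. For comparison, the experiments of [10] use values of $\sigma$ between $3$ and $6$.

The proof rests on the analysis of a single pixel. Set $s=\sigma^{-2}$ and
$$\Lambda(\theta)=\log\sum_{n\ge0}\frac{e^{\theta n-sn^2/2}}{n!},\qquad h(z)=\frac{e^{\theta z-sz^2/2-\Lambda(\theta)}}{\Gamma(z+1)},\qquad \omega(x)=\frac{x}{1+sx}.$$
The function $h$ is entire, and $\nu_\theta=(h(n))_{n\in\mathbb N}$ is a probability distribution. Its mean is $m(\theta)=\Lambda'(\theta)$, which increases from $0$ to $+\infty$, and its variance is $v(\theta)=\Lambda''(\theta)$. We first treat a continuous analogue of $\nu_\theta$.

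**Lemma 1.** *Let $\sigma\ge3$. Let $\xi>0$ be a random variable with density proportional to $h(\cdot-\frac12)$, mean $\mu$ and variance $\bar v$. Then $\bar v\le\sigma^2$. If $\mu+1\ge\sigma^2$, then*
$$\bar v\le\omega(\mu)-\frac1{3(\mu+1)(1+s\mu)^2}.\tag{7}$$

*Proof.* The Brascamp-Lieb inequality [7] states that a density $e^{-V}$ on an interval, with $V''>0$, satisfies $\operatorname{Var}f\le\mathsf E[f'^2/V'']$. Here $V''(\xi)=s+\sum_{k\ge0}(\xi+\frac12+k)^{-2}$. The trapezoidal rule gives $\sum_{k\ge0}(z+k)^{-2}\ge z^{-1}+\frac12z^{-2}$. Hence
$$\frac1{V''(\xi)}\le\omega(b)\le\sigma^2,\qquad\text{where } b=\xi+\frac1{4(\xi+1)}.$$
It follows that $\bar v\le\mathsf E\,\omega(b)\le\sigma^2$ and $\operatorname{Var}((\xi-\mu)^2)\le4\sigma^2\bar v$. By the Cauchy-Schwarz inequality, $\mathsf E(\xi-\mu)^3\le2\sigma\bar v$.

Assume now that $\mu+1\ge\sigma^2$. Then $\omega(\mu)\ge72/17$ and the last term in (7) is at most $1/27$, so (7) holds if $\bar v<4$. Let $\bar v\ge4$. An exact expansion of $\omega$ at $\mu$ yields
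$$(1+s\mu)^2\big(\mathsf E\,\omega(b)-\omega(\mu)\big)=\mathsf E(b-\mu)-\mathsf E\frac{(b-\mu)^2}{\sigma^2+b}.\tag{8}$$
Since $\bar v\le\mu+1$, the first term satisfies
$$\mathsf E(b-\mu)=\frac1{4(\mu+1)}+\mathsf E\frac{(\xi-\mu)^2}{4(\mu+1)^2(\xi+1)}\le\frac1{2(\mu+1)}.$$
For the second term, $db/d\xi\ge\frac34$ gives $\mathsf E[(b-\mu)(\xi-\mu)]\ge\frac34\bar v$. Moreover,
$$\mathsf E[(\xi-\mu)^2(\sigma^2+b)]\le(\sigma^2+\mu+\tfrac14+2\sigma)\bar v\le\tfrac83(\mu+1)\bar v.$$
By the Cauchy-Schwarz inequality,
$$\mathsf E\frac{(b-\mu)^2}{\sigma^2+b}\ge\frac{27\,\bar v}{128(\mu+1)}\ge\frac{27}{32(\mu+1)}.$$
As $\frac{27}{32}-\frac12>\frac13$, (7) follows from (8). $\square$

**Lemma 2.** *Let $\sigma\ge3$. For every $\theta$ we have $v\le m$. If $m\le16e^{3\sigma^2}$, then*
$$v\le\omega\Big(m+\frac12-\frac1{8(m+2)}\Big).\tag{9}$$

*Proof.* **Step 1: a first bound.** Let $q=e^{-s}$. By a theorem of Laguerre (see [17]), the entire function $\sum_nq^{n^2/2}z^n/n!$ has only real negative zeros. It has order zero, so it equals $\prod_k(1+z/z_k)$ with $z_k>0$. Setting $p_k=e^\theta/(z_k+e^\theta)$, we get $m=\sum_kp_k$, $v=\sum_kp_k(1-p_k)$ and
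$$m(\theta)-m(\theta-s)=\sum_k\frac{(1-q)p_k(1-p_k)}{1-p_k+qp_k}\ge(1-q)v.$$
A shift of the summation index shows that
$$m(\theta)=e^{\theta-s/2+\Lambda(\theta-s)-\Lambda(\theta)}\le e^\theta.$$
Logarithmic differentiation gives $v/m=1-m(\theta)+m(\theta-s)$. Therefore
$$\frac1v\ge\frac1m+1-q\ge\frac1m+s-\frac{s^2}2,\tag{10}$$
and in particular $v\le m$.

**Step 2: the case $m\le\sigma^2-\frac12$.** Let $a=\frac12-\frac1{8(m+2)}$. Then
$$\frac{s^2}2\,m(m+a)\le\frac{sm}2\le\frac m{2m+1}\le a.$$
Thus $\frac1m-\frac{s^2}2\ge\frac1{m+a}$, and (10) implies (9).

**Step 3: comparison with an integral.** From now on, $\sigma^2-\frac12\le m\le16e^{3\sigma^2}$, so that $m\ge8.5$. Define
$$J_j=\int_{-1/2}^{+\infty}(x-m)^jh(x)\,dx,\qquad\delta=\max\{|J_0-1|,\,|J_1|,\,|J_2-v|\}.$$
For $x\ge-\frac12$ and real $\tau$, the product formula for the Gamma function gives
$$\Big|\frac{\Gamma(x+1)}{\Gamma(x+1+i\tau)}\Big|^2=\prod_{k\ge0}\Big(1+\frac{\tau^2}{(x+1+k)^2}\Big)\le\cosh\pi\tau.$$
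Hence
$$|h(x+i\tau)|\le h(x)\,e^{s\tau^2/2+\pi|\tau|/2}.\tag{11}$$
Let $\eta=\frac32\pi\sigma^2$. Let $\mathcal C_\pm$ be the path that runs vertically from $-\frac12$ to $-\frac12\pm i\eta$ and then horizontally to $+\infty\pm i\eta$. For $f(z)=(z-m)^jh(z)$ with $j\in\{0,1,2\}$, the residue theorem gives
$$\sum_{n\ge0}f(n)-J_j=\int_{\mathcal C_+}\frac{f(z)\,dz}{e^{-2\pi iz}-1}+\int_{\mathcal C_-}\frac{f(z)\,dz}{e^{2\pi iz}-1}.$$
On these paths, $|z-m|^j\le|z-m|^2$. Since $s\eta^2/2-3\pi\eta/2=-9\pi^2\sigma^2/8<-11.103\sigma^2$, (11) shows that the horizontal parts contribute at most
$$2e^{-11.1\sigma^2}(J_2+\eta^2J_0).$$
On the vertical parts, the denominators have modulus $e^{2\pi|\tau|}+1$. These parts contribute at most
$$2h(-\tfrac12)\int_0^{+\infty}\big((m+\tfrac12)^2+\tau^2\big)e^{-3\pi\tau/4}\,d\tau\le(m+\tfrac12)^2h(-\tfrac12).$$

By (10), $d\Lambda/dm=m/v\ge1+(1-q)m$. Integrating from $\theta=-\infty$, and using $(1-q)m\ge(1-s/2)^2>0.8$, we get $\Lambda\ge1.4m$. As $e^\theta\ge m$, it follows that
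$$h(-\tfrac12)\le e^{-1.4m}/\sqrt{\pi m}\le e^{-1.4m}/5.1.$$
Finally, $J_0\le1+\delta$ and $J_2\le v+\delta\le\sigma^2+1+\delta$ by (10). Solving the resulting inequality for $\delta$ gives
$$\delta\le45\,\sigma^4e^{-11.1\sigma^2}+\tfrac15(m+\tfrac12)^2e^{-1.4m}.\tag{12}$$

Set $D=(m+2)(1+s(m+1))^2$. We claim that
$$(\sigma^2+4)D\delta\le\tfrac1{10}.\tag{13}$$
Indeed, $D\le4200\,s^2e^{9\sigma^2}$. The first term of (12) therefore contributes at most $189000(\sigma^2+4)e^{-2.1\sigma^2}$, which decreases in $\sigma$ and is below $0.02$ at $\sigma=3$. The second term contributes at most
$$\tfrac15(m+4.5)(m+2)\Big(1+\frac{m+1}9\Big)^2(m+\tfrac12)^2e^{-1.4m},$$
which decreases for $m\ge8.5$ and is below $0.07$ at $m=8.5$.

**Step 4: conclusion.** In the notation of Lemma 1, $\mu=m+\frac12+J_1/J_0$ and $J_2=J_0\bar v+J_1^2/J_0$. By (13), $\delta<10^{-3}$. Hence $|\mu-m-\frac12|\le2\delta$, $m\le\mu\le m+1$, and $v\le\bar v+(\sigma^2+2)\delta$. Lemma 1 applies, and $\omega$ is 1-Lipschitz, so
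$$v\le\omega(m+\tfrac12)+(\sigma^2+4)\delta-\frac1{3D}\le\omega(m+\tfrac12)-\frac1{5D}.$$
This implies (9), because $\omega'\le(1+sm)^{-2}$ on $[m,m+\frac12]$ and $5D\le8(m+2)(1+sm)^2$. $\square$

*Proof of Theorem 1.* In the Gaussian case, we may replace $\Sigma$ by $\Sigma+\epsilon I$, which does not increase $L$, and let $\epsilon\to0$. We can thus assume that
$$Y=AT+W_2,\qquad T=Z+W_1,$$
where $W_2$ has a log-concave density $g_2$. The variables $T_i$ are independent, with densities $p_1(\cdot|u_i)$ given by
$$-\log p_1(t|r)=r+\tfrac12st^2-\Lambda(\log r+st)+\log(\sqrt{2\pi}\sigma).$$
Given $T$ and $Y$, the counts $Z_i$ are independent with laws $\nu_{\theta_i}$, where $\theta_i=\log u_i+sT_i$.

Let $\ell=e^{3\sigma^2}$ and $a=\frac12-\frac1{8(16\ell+2)}$. The Hessian of $(t,r)\mapsto-\log(r^ap_1(t|r))$ is
$$\begin{pmatrix}s(1-sv)&-sv/r\\-sv/r&(m+a-v)/r^2\end{pmatrix},$$
where $m$ and $v$ are evaluated at $\log r+st$. Its determinant is $s\big((1-sv)(m+a)-v\big)/r^2$. The Hessian is thus positive semidefinite when $v\le\omega(m+a)$, and by Lemma 2 this holds wherever $m\le16\ell$.

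Fix $u>0$ with $L(u)\le\ell$. Define $t^\circ$ by $m(\log u_i+st_i^\circ)=8\ell$, and let $E$ be the event that $T_i\le t_i^\circ$ for all $i$. Outside $E$, some count has conditional mean $m>8\ell$ and conditional variance at most $m$. By Chebyshev's inequality, it exceeds $4\ell$ with conditional probability at least $\frac12$. So (5) gives
$$\mathsf P_y(E^c)\le2\,\mathsf P_y(|Z|\ge4\ell)\le2e^{-\ell}.\tag{14}$$

For $u'$ in a small ball around $u$ and $t\le t^\circ$, we have $m(\log u_i'+st_i)\le16\ell$. The function
$$(t,u')\mapsto g_2(y-At)\prod_i(u_i')^a\,p_1(t_i|u_i')$$
is therefore log-concave on this convex set. By Prékopa's theorem [18], marginals of log-concave functions are log-concave. So the integral over $t\le t^\circ$ is log-concave in $u'$. This integral equals
$$e^{-|u'|}\prod_i(u_i')^a\sum_n w(n)\frac{(u')^n}{n!},\qquad w(n)=\mathsf E\big[g_2(y-A(n+W_1))\,1_{\{n+W_1\le t^\circ\}}\big].$$
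The computation (4), applied to the weights $w$ at $u'=u$, now gives
$$\operatorname{Cov}_y(Z|E)\preceq\operatorname{Diag}(\mathsf E_y[Z|E])+aI.\tag{15}$$

It remains to remove the conditioning. Let $c$ be a unit vector, and let $X$ be any of $c^\top Z$, $(c^\top Z)^2$ and $\sum_ic_i^2Z_i$. Then $|X|\le|Z|^2$, and (5) gives $\mathsf E_y|Z|^4\le(3\ell)^4$. By (14),
$$|\mathsf E_yX-\mathsf E_y[X|E]|=\frac{|\operatorname{Cov}_y(X,1_E)|}{\mathsf P_y(E)}\le18\,\ell^2e^{-\ell/2}.$$
Since $|\mathsf E_y[c^\top Z]|\le3\ell$, (15) implies
$$\operatorname{Var}_y(c^\top Z)\le\sum_ic_i^2\,\mathsf E_yZ_i+a+130\,\ell^3e^{-\ell/2}.$$
As $\ell\ge e^{27}$, the last term is smaller than $\frac12-a$. This proves (6), and convexity follows from (4). $\square$

### 2.3 Sharpness

**Theorem 2.**

(i) *For every $a\in[0,\frac12)$ and all sufficiently large $\sigma$, there are a Gaussian read-out with noise floor $\sigma$ and data $y$ for which $\Phi_a$ is not convex on $\{u>0:L(u)\le C_a\sigma^2\}$. Here $C_a$ depends only on $a$.*

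(ii) *For every $a\ge0$ and all sufficiently large $\sigma$, there are a two-pixel Gaussian read-out with noise floor $\sigma$ and data $y$ for which $\Phi_a$ is not convex on $\{u>0:L(u)\le e^{150\sigma^2}\}$.*

*Proof.* (i) Choose $Q$ such that $\kappa=\frac{Q-1}2-aQ>0$. Let $Az=(z_i-z_Q)_{i<Q}$, $\Sigma=\sigma^2AA^\top$ and $y=0$. This read-out subtracts a common reference pixel, and
$$p(0|r\mathbf 1)=\int_{\mathbb R}p_1(t|r)^Q\,dt.$$
Let $r\ge\sigma^2\ge9$. Poisson probabilities are $O(r^{-1/2})$, so $\sup_tp_1(t|r)=O(r^{-1/2})$. By Chebyshev's inequality, $p_1(\cdot|r)$ gives mass at least $\frac34$ to an interval of length $4\sqrt{2r}$. With Hölder's inequality, these two facts show that $p(0|r\mathbf 1)$ lies between two constant multiples of $r^{-(Q-1)/2}$. Therefore
$$\Phi_a(r\mathbf 1)=\kappa\log r+O(1),$$
with a constant depending only on $Q$.

Set $u^-=\sigma^2\mathbf 1$ and $u^+=B\sigma^2\mathbf 1$. For $t\in[0,1]$, define
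$$G(t)=\Phi_a\big(tu^++(1-t)u^-\big)+\Phi_a\big(tu^-+(1-t)u^+\big).\tag{16}$$
On $[\frac18,\frac78]$ we have $G-G(0)\ge\kappa\log B-O(1)$. For a large integer $B$ depending only on $a$, it follows that $G\ge G(0)+1$ on $[\frac18,\frac78]$. Since $G(0)=G(1)$, $\Phi_a$ is not convex on $[u^-,u^+]$. On this segment, $L\le QB\sigma^2$.

(ii) Let $B=\lceil e^{5\pi^2\sigma^2}\rceil$, $A=(1,\ B^{-2})$, $\Sigma=\sigma^2(1+B^{-4})$ and $y=2B+\frac12$. Consider
$$u(t)=\big(B,\ B^2(B+t)\big),\qquad |t|\le\tfrac12.$$
The variable $B^{-2}Z_2$ has mean $B+t$ and variance $O(1/B)$. For every $k\in\mathbb Z$, the ratio $\mathsf P(Z_1=B+k)/\mathsf P(Z_1=B)$ lies in $[1-k^2/B,1]$. Also, $\sum_k|g'(x-k)|$ is bounded uniformly in $x$ and in $\sigma\geq3$. It follows that
$$\frac{p(y|u(t))}{\mathsf P(Z_1=B)}=\vartheta(\tfrac12-t)+O(B^{-1/2}),$$
where, by Poisson summation,
$$\vartheta(x)=\sum_{k\in\mathbb Z}g(x-k)=1+2\sum_{j\ge1}e^{-2\pi^2\Sigma j^2}\cos2\pi jx.$$
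Now $\vartheta(0)-\vartheta(\frac12)\ge4e^{-2\pi^2\Sigma}$, which is much larger than $B^{-1/2}$. The second difference of the penalty over $t\in\{-\frac12,0,\frac12\}$ is $O(aB^{-2})$. For large $\sigma$, $\Phi_a(u(0))$ therefore exceeds the average of $\Phi_a(u(\pm\frac12))$. Finally, $L(u(t))\le2B^3\le e^{150\sigma^2}$. $\square$

### 2.4 Read-outs that need no penalty

The next result requires neither a noise floor nor a bound on $L$. Let $A_i$ be the columns of $A$, and define
$$M(y)_{ij}=1-\frac{g(y)\,g(y-A_i-A_j)}{g(y-A_i)\,g(y-A_j)}.$$
For a Gaussian read-out, $M(y)=(1-e^{-K_{ij}})_{i,j}$ does not depend on $y$.

**Theorem 3.** *The function $\Phi_0$ is convex on $[0,+\infty)^Q$ for every $y$ if and only if $M(y)\succeq0$ for every $y$. For a Gaussian read-out, convexity for one $y$ is equivalent to convexity for all $y$, and to $(1-e^{-K_{ij}})_{i,j}\succeq0$.*

*Proof.* We have $\nabla^2\Phi_0(0)=\Delta M(y)\Delta$ with $\Delta=\operatorname{Diag}\big(g(y-A_i)/g(y)\big)$. This proves necessity.

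For sufficiency we use a trickle-down argument (compare [2]). Let $F_y^R$ be the sum (2) restricted to $|n|\le R$. We show by induction on $R$ that $F_y^R$ is log-concave on the orthant for every $y$. This is clear for $R\le1$.

Let $R\ge2$ and $F=F_y^R$, so that $F_k=\partial_kF=F^{R-1}_{y-A_k}$. Set $\xi_k=F_k/F$, $\Theta=-\nabla^2\log F$ and $\Theta_k=-\nabla^2\log F_k\succeq0$. Differentiating $\log F_k=\log F+\log\xi_k$ twice gives
$$\partial_k\Theta=\xi_k(\Theta_k-\Theta)-\xi_k^{-1}\Theta e_ke_k^\top\Theta.$$
Hence $X(t)=(F\Theta)(tu)$ satisfies
$$X'=BX+XB^\top+\sum_ku_kF_k\Theta_k,\qquad B=-\tfrac12\Theta\operatorname{Diag}(u_k/\xi_k).$$
Let $\Psi$ be the invertible solution of $\Psi'=B\Psi$ with $\Psi(0)=I$. Then $\Psi^{-1}X\Psi^{-\top}$ has a positive semidefinite derivative, and it starts from $g(y)\Delta M(y)\Delta\succeq0$. So $X(1)\succeq0$, which completes the induction. Letting $R\to\infty$ proves the theorem. $\square$

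**Corollary 1.** *Consider a Gaussian read-out.*

(i) *If $\lambda_{\max}(K)-\lambda_{\min}(K)\le1-e^{-\lambda_{\max}(K)}$, then $\Phi_0$ is convex.*

(ii) *$\Phi_0$ is convex for all the covariances $\Sigma/\tau$, $\tau>0$, if and only if $K_{ij}\ge\min\{K_{ik},K_{jk}\}\ge0$ for all $i,j,k$.*

*Proof.* (i) Let $J=\lambda_{\max}(K)I-K$ and $c=1-e^{-\lambda_{\max}(K)}$, so that $0\preceq J\preceq cI$. In terms of entrywise powers,
$$M=c\operatorname{Diag}(e^{J_{ii}})-\sum_{k\ge1}J^{\circ k}/k!.$$
The Schur product theorem gives $J^{\circ k}\preceq c\operatorname{Diag}(J_{ii}^{k-1})$. Hence $M\succeq0$.

(ii) Suppose that $(1-e^{-\tau K_{ij}})\succeq0$ for all $\tau$. Its entries are then bounded by $1$ in modulus, so $K_{ij}\ge0$. Testing against $e_i+e_j-2e_k$ gives $e^{-\tau K_{ij}}\le2e^{-\tau K_{ik}}+2e^{-\tau K_{jk}}$, and we let $\tau\to\infty$.

Conversely, under the stated condition the relation $K_{ij}>\lambda$ is symmetric and transitive. Its indicator matrix is therefore positive semidefinite. Integrating this matrix against $\tau e^{-\tau\lambda}d\lambda$ over $\lambda>0$ gives $(1-e^{-\tau K_{ij}})$. $\square$

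Condition (ii) is the tree condition familiar from discrete convex analysis (see [5]). It holds for nondestructive reads $Y_k=Z_1+\dots+Z_k+W_k$ with known reset level and independent noises of variances $\sigma_k^2$, since then $K_{ij}=\sum_{k\ge\max\{i,j\}}\sigma_k^{-2}$.

## 3 Proposed optimization method

### 3.1 Minimization problem

Given $\epsilon>0$, we seek an $\epsilon$-minimizer of
$$f_a(x)=\Phi_a(Hx)+\rho(x)$$
over a nonempty compact convex set $C$. The penalty $\rho$ is convex and $\lambda$-Lipschitz, as are total variation and the usual sparsity penalties. We assume a positive background, that is, $Hx\ge\beta\mathbf 1$ on $C$ for some $\beta>0$.

The *size* of the problem is a given integer $S\ge1000$ that bounds
$$N,\quad P,\quad Q,\quad\|H\|,\quad\operatorname{diam}C,\quad\lambda,\quad1/\beta,\quad1/\epsilon,\quad\max_{x\in C}L(Hx).$$
We count operations on real numbers. One operation is an arithmetic step, a uniform or Gaussian draw, a projection onto $C$, a subgradient of $\rho$, or an evaluation of an elementary function, of $g$ or of $m$. The scalar function $m$ is a ratio of two one-dimensional series of the kind evaluated in [10].

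### 3.2 Stochastic subgradient algorithm

By (4), the lattice sum enters the gradient only through $\mathsf E_yZ$. We estimate this vector by sampling.

**Algorithm 1.** Set $n_{\rm it}=(32S^5)^2$ and $\gamma=1/(4S^2\sqrt{n_{\rm it}})$, and choose $x_0\in C$. For $k=0,\dots,n_{\rm it}-1$:

1. Set $u_k=Hx_k$ and draw $\zeta_k$ as in Proposition 1 below.
2. Set $d_k=H^\top\big(\mathbf 1-\operatorname{Diag}(u_k)^{-1}(\zeta_k+a\mathbf 1)\big)+r_k$, where $r_k\in\partial\rho(x_k)$.
3. Set $x_{k+1}=\operatorname{proj}_C(x_k-\gamma d_k)$.

Return the average $\widehat x$ of $x_0,\dots,x_{n_{\rm it}-1}$.

### 3.3 Convergence result

**Theorem 4.** *Assume one of the following:*

(i) *$a=\frac12$, the read-out is Gaussian with noise floor $\sigma\ge3$, and $S\le e^{3\sigma^2}$;*

(ii) *$a=0$ and $M(y')\succeq0$ for every $y'$.*

*Then Algorithm 1 uses an expected number of operations polynomial in $S$, and $f_a(\widehat x)\le\min_Cf_a+\epsilon$ with probability at least $\frac34$.*

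*Proof.* By Theorem 1 or Theorem 3, $f_a$ is convex on $C$. Suppose first that each $\zeta_k$ has exactly the law of the vector $\zeta^\circ$ of Proposition 1. By (4), $d_k$ is then an unbiased estimate of a subgradient. By (5), $(\mathsf E_y|Z|^2)^{1/2}\le eS+\sqrt2$, so $\mathsf E\|d_k\|^2\le(4S^3)^2$.

On a set of diameter at most $S$, the standard estimate for projected stochastic subgradients [16] is
$$\mathsf Ef_a(\widehat x)-\min_Cf_a\le\frac{S^2}{2\gamma n_{\rm it}}+\frac\gamma2(4S^3)^2=\frac1{8S}\le\frac\epsilon8.$$
By Markov's inequality, this ideal run fails with probability at most $\frac18$. By Proposition 1, the actual run can be coupled to coincide with it, except on an event of probability at most $\frac18$. $\square$

### 3.4 Implementation issues

**Proposition 1.** *Under the assumptions of Theorem 4, let $u=Hx$ with $x\in C$. There is a random vector $\zeta^\circ$, equal under $\mathsf P_y$ to $Z$ or to a conditional expectation of $Z$, whose law can be sampled within total variation distance $1/(8n_{\rm it})$ in an expected number of operations polynomial in $S$.*

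*Proof.* **Case (i).** Factor $sI-K=BB^\top$, so that $\|B\|^2\le s$. Given $Z$, let $\Omega\sim\mathcal N(B^\top Z,I)$. Define
$$\theta(w)=\log u+A^\top\Sigma^{-1}y+Bw.$$
The joint posterior density of $(Z,\Omega)$ at $(n,w)$ is proportional to
$$e^{-\|w\|^2/2}\prod_i\frac{e^{\theta_i(w)n_i-sn_i^2/2}}{n_i!}.$$
We take $\zeta^\circ=\mathsf E_y[Z|\Omega]=\big(m(\theta_i(\Omega))\big)_i$. The density of $\Omega$ is proportional to $e^{-V}$, with $V(w)=\frac12\|w\|^2-\sum_i\Lambda(\theta_i(w))$.

Let $\chi(0)=0$, where $\chi'$ equals $1$ on $[0,8S]$, decreases linearly to $0$ on $[8S,16S]$, and vanishes afterwards. Define $\widetilde V$ by replacing $\Lambda$ in $V$ with $\widetilde\Lambda(\theta)=\int_{-\infty}^\theta\chi(m(t))\,dt$. Then $\widetilde V\ge V$, with equality wherever all $m(\theta_i)\le8S$. The argument for (14), with $S$ in place of $\ell$, shows that the two normalized densities are within total variation distance $2e^{-S}$.

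By Lemma 2, $0\le\widetilde\Lambda''\le\omega(16S+\frac12)$. Hence
$$\alpha I\preceq\nabla^2\widetilde V\preceq I,\qquad\alpha=\frac1{2S}.$$
Consider the Langevin iteration $w\leftarrow w-\tau\nabla\widetilde V(w)+\sqrt{2\tau}\,\mathcal N(0,I)$ with $\tau\le\alpha/4$. By [21, Theorem 1], its relative entropy to the target satisfies
$$\mathrm{KL}_k\le e^{-\alpha\tau k}\,\mathrm{KL}_0+8\tau Q/\alpha.$$
Start it from $\mathcal N(0,I)$. The quadratic upper and lower bounds on $\widetilde V$ at $0$ give
$$\mathrm{KL}_0\le\frac{\|\nabla\widetilde V(0)\|^2}{2\alpha}+\frac Q2\log\frac1\alpha,\qquad\|\nabla\widetilde V(0)\|\le16S\sqrt Q.$$
By Pinsker's inequality, polynomially many steps suffice.

**Case (ii).** Take $\zeta^\circ=Z$ and $R=4S$. Let $\pi$ be the posterior conditioned on $|Z|\le R$. By (5), it is within distance $e^{-S}$ of the posterior. Put $c(n)=n!\,\pi(n)$, which is zero for $|n|>R$.

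Consider the continuous-time chain that removes a photon from pixel $i$ at rate $n_i$ and adds one at rate $r_i(n)=c(n+e_i)/c(n)$. It is reversible for $\pi$. For $|n|<R$, the birth rate is $u_i\,g(y-An-A_i)/g(y-An)$.

Write $\mathcal D(b,b')=b\log(b/b')-b+b'$ and $\operatorname{Ent}(f)=\mathsf E[f\log f]-\mathsf Ef\log\mathsf Ef$. We claim that, for every $f>0$,
$$\operatorname{Ent}_\pi(f)\le\sum_{|n|<R}\sum_i\pi(n)\,r_i(n)\,\mathcal D\big(f(n+e_i),f(n)\big).\tag{17}$$
This is a form of Wu's inequality [9, 22]. We prove it by the localization method of [1, 8].

For $t\in[0,1]$ and $|k|\le R$, set
$$z_t(k)=\sum_jc(k+j)\frac{t^{|j|}}{j!},\qquad\pi_{t,k}(j)=\frac{c(k+j)\,t^{|j|}}{j!\,z_t(k)},\qquad f_t(k)=\sum_j\pi_{t,k}(j)f(k+j).$$
Define also
$$\mathcal E(t)=\sum_k\frac{(1-t)^{|k|}}{k!}z_t(k)\operatorname{Ent}_{\pi_{t,k}}\big(f(k+\cdot)\big)=\mathsf E_\pi[f\log f]-\sum_k\frac{(1-t)^{|k|}}{k!}z_t(k)f_t(k)\log f_t(k).$$
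Both $z_t$ and $z_tf_t$ solve $\partial_t\varphi(k)=\sum_i\varphi(k+e_i)$. Differentiating and shifting the index $k$ therefore gives
$$\mathcal E'(t)=\sum_{|k|<R}\frac{(1-t)^{|k|}}{k!}\sum_iz_t(k+e_i)\,\mathcal D\big(f_t(k+e_i),f_t(k)\big).$$

Let $t>0$ and $|k|<R$. The law $\pi_{t,k}$ has means $b_i=tz_t(k+e_i)/z_t(k)$. The tilted law $\pi'=f(k+\cdot)\pi_{t,k}/f_t(k)$ has means $b_i'=b_if_t(k+e_i)/f_t(k)$. The generating function of $\pi_{t,k}$ is a rescaling of $F^{R-|k|}_{y-Ak}$, which is log-concave by the proof of Theorem 3. So its logarithm at $w$ is at most $\sum_ib_i(w_i-1)$. Taking $w_i=b_i'/b_i$ in the variational formula for relative entropy yields
$$\mathrm{KL}(\pi'\|\pi_{t,k})\ge\sum_i\mathcal D(b_i',b_i).$$
Multiplying by $f_t(k)z_t(k)(1-t)^{|k|}/k!$ and summing over $k$ gives $\mathcal E(t)\ge t\mathcal E'(t)$. Thus $\mathcal E(t)/t$ is nonincreasing. As $\mathcal E(0)=0$, we get $\mathcal E(1)\le\mathcal E'(0)$, which is (17).

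Since $\mathcal D(b,b')\le(b-b')\log(b/b')$, (17) shows that the relative entropy of the chain decays at least like $e^{-t}$. From the initial state $0$, it starts at $-\log\pi(0)\le L(u)\le S$. A time $t=O(\log S)$ is thus enough. The total death rate is at most $R$, and births outnumber deaths by at most $R$. The expected number of jumps is therefore at most $R+2Rt=O(S\log S)$. $\square$

## 4 Hardness results

A *tiling* of a read-out is a detector made of independent copies of it. The matrix $M$ of a tiling is block diagonal, so the condition of Theorem 3 passes to tilings.

**Theorem 5.** *In each of the following cases, finding an $\epsilon$-minimizer of $f_a$ is NP-hard, even with $\rho=0$, a polytope $C$, a suitable fixed $\epsilon>0$, and $S$ polynomial in the input length:*

(i) *$a\in[0,\frac12)$ is fixed, the read-out is Gaussian with noise floor $\sigma\ge3$, and $S\le e^{3\sigma^2}$;*

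(ii) *$a=0$, and the read-out is a tiling of any fixed read-out for which $M(y)\not\succeq0$ for some $y$.*

*Proof.* In both cases we need a tile, data for it, and positive rational vectors $u^\pm$ such that the function $G$ of (16) satisfies
$$G\ge G(0)+c\quad\text{on }[\tfrac18,\tfrac78]\tag{18}$$
for a constant $c>0$. In case (i), the proof of Theorem 2(i) provides them with $c=1$, for every integer $\sigma\ge3$. In case (ii), $\nabla^2\Phi_0(0)$ has a negative eigenvalue. By continuity, $\Phi_0$ is strictly concave on a short segment near $0$ with positive rational endpoints. Then $G$ is symmetric about $\frac12$ and strictly concave, which gives (18).

Take a 3-SAT formula with $n$ variables. Represent the two literals of variable $j$ by coordinates $x_j,\bar x_j\ge0$ with $x_j+\bar x_j=1$. Let $C$ be the set on which, in addition, the three literals of every clause sum to at least $\frac34$. It contains the point $\frac12\mathbf 1$. For each $j$, use two tiles, with intensities $x_ju^++\bar x_ju^-$ and $x_ju^-+\bar x_ju^+$. Then
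$$f_a(x)=\sum_jG(x_j).$$

By (18) and symmetry, $G$ attains its minimum $G^*$ at points $t^*<\frac18$ and $1-t^*$. Suppose that the formula is satisfiable. Giving true literals the value $1-t^*$ shows that $\min_Cf_a=nG^*$. By (18), no coordinate of a $(c/2)$-minimizer lies in $[\frac18,\frac78]$. Every clause has a literal of value at least $\frac14$, hence above $\frac78$. Rounding thus yields a satisfying assignment. So rounding a $(c/2)$-minimizer and checking the result decides satisfiability.

In case (ii), $S=O(n)$. In case (i), take $\sigma=n+3$. Then $S=O(n^3)$, which is at most $e^{3\sigma^2}$ for large $n$. $\square$

## 5 Conclusion

Above a noise floor of three electrons, and for signal sizes up to $e^{3\sigma^2}$, the exact neg-log-likelihood of every linear read-out is within half a photon per pixel of being convex. For Gaussian read-outs with positive background and size parameters in this range, the weight $\frac12$ separates polynomial-time restoration from NP-hard restoration. Without a penalty, the boundary for tiled Gaussian detectors is the condition $(1-e^{-K_{ij}})\succeq0$.

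Several questions remain. We have not optimized the floor $\sigma=3$, and the best constant in the exponent is only located between $3$ and $150$. Algorithm 1 was designed to establish polynomial complexity, and we report no experiments. The half-photon penalty also changes the estimator, and its effect on restoration quality deserves a separate study.
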